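# Forgetting the Counter in Model-free Reinforcement Learning from LTL Specifications

Claude

*Autonomous unpublished manuscript*

## Abstract

To learn Linear Temporal Logic (LTL) tasks, Shao and Kwiatkowska let the reward depend on a counter of accepting visits, and then drop that counter from the Q table. We ask how much the reward may depend on a counter that the learner cannot see. The threshold has order $1-\gamma$, where $\gamma$ is the discount of non-accepting steps.

If the rewards differ by a small multiple of $1-\gamma$, the greedy policy is eventually optimal under the usual conditions on the parameters. If the last step of the reward schedule is a large multiple of $1-\gamma$, there is a small MDP with optimum above $0.9$ on which $\varepsilon$-greedy learning almost surely returns, from some episode on, only policies with satisfaction probability zero. Every nonconstant schedule bounded by $1/2$ is affected once $\gamma$ is close to one. The failure occurs although every fixed point of the update has an optimal greedy policy. We also show that mixing the recently greedy actions restores optimality for all schedules, without changing the training.

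## 1 Introduction

Model-free Reinforcement Learning (RL) from LTL usually rewards the accepting steps of a product of a Markov Decision Process (MDP) and a Büchi automaton. An accepting step earns $R$ and discounts by $1-R$, while other steps discount by $\gamma$. When $1-\gamma\ll R\ll1$, maximizing this reward maximizes the satisfaction probability [Bozkurt et al., 2020].

Shao and Kwiatkowska [2023] replace $R$ by a schedule $R_0,\dots,R_K$, indexed by the number of accepting steps so far. To avoid learning $K+1$ tables, they use a *collapsed Q function* that ignores the counter. Their Theorem 3 asserts that the resulting algorithm, KC, still converges to an optimal policy. The algorithm also appears in [Shao, 2026].

The assertion is plausible, since one policy is optimal for the task at every counter value. However, the counter values seen at a state depend on how the agent behaves, and its behaviour depends on the table. We determine when this feedback is harmless.

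Our contributions are: (i) an MDP on which KC fails permanently and almost surely, which disproves the asserted guarantee; (ii) for every nonconstant shape of schedule, one MDP on which no reward scale up to $1/2$ and no discount $\gamma<1$ works; (iii) an optimality guarantee for schedules of small spread, matching (i) up to a constant factor for two-valued schedules; and (iv) a way to extract an optimal policy for every schedule.

### Related Work

Faithful rewards for Büchi objectives are due to Hahn et al. [2019] and Bozkurt et al. [2020]. Hammond et al. [2021, Appendix B.3] show that Q-learning can prefer an idle self-loop when such loops are undiscounted. Here $\gamma<1$, so every Bellman operator is a contraction.

Majeed and Hutter [2018] prove convergence of Q-learning when merged histories have equal optimal Q values. The argument for KC invokes this result, but those values vary with the counter. Singh et al. [1994] and Kara and Yüksel [2024] prove convergence with hidden state under ergodicity assumptions, which $\varepsilon$-greedy learning need not satisfy.

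Greedy exploration with function approximation can chatter [Gordon, 1996]. The closest negative results are those of Young and Sutton [2020] and Gopalan and Thoppe [2022], where learning reaches the worst policy because that policy is greedy at a biased fixed point. Our example has no bad fixed point. Its transitions are fully observed, and the hidden variation of the reward can be arbitrarily small.

Stale values of self-loops also drive the tight examples for approximate value iteration, where an adversary chooses the errors [Scherrer and Lesner, 2012]. In our example the learner generates the errors itself. Our repair combines two known ideas: reusing recent greedy policies [Scherrer and Lesner, 2012], and randomizing among optimal actions, which is standard for reachability and Büchi objectives. Our analysis uses the ODE method [Borkar, 2008].

## 2 Preliminaries

### 2.1 Product MDPs

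Take a finite MDP, an LTL formula $\varphi$, and the limit-deterministic Büchi automaton of Sickert et al. [2016]. They prove that maximizing the Büchi probability in the product maximizes the probability of $\varphi$. A deterministic memoryless policy of the product attains this maximum.

From now on, a *state* is a reachable state of this product, without a counter, and $P$ is the transition kernel. A pair $e=(s,a)$ is *accepting* if it moves the automaton to an accepting state. Let $\mathrm{val}(s)$ be the maximal probability of infinitely many accepting steps, and let $\mathrm{val}(s,a)=\sum_{s'}P(s'\mid s,a)\,\mathrm{val}(s')$. A bottom strongly connected component (BSCC) of a memoryless policy is *rejecting* if it uses no accepting pair.

### 2.2 The Collapsed Q Function

A *schedule* is a sequence $R_0,\dots,R_K\in(0,1)$, with minimum $L$ and maximum $U$. Fix $\gamma\in(0,1)$. Episodes have length $H$. The counter $n$ is the number of earlier accepting steps in the episode, capped at $K$.

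Write $V(s)=\max_aQ(s,a)$. Starting from a table with entries in $[0,1]$, KC processes a transition $(s,a,s')$ by

$$
Q(s,a)\overset{\alpha}{\gets}
\begin{cases}R_n+(1-R_n)V(s')&\text{if $(s,a)$ is accepting},\\ \gamma V(s')&\text{otherwise},\end{cases}
$$

where $x\overset{\alpha}{\gets}y$ means $x\gets x+\alpha(y-x)$. At each step it acts $\varepsilon$-greedily on the current table, with any tie-breaking rule. It returns a greedy policy.

The step size $\alpha_t(e)\in[0,1]$ is chosen before the successor is drawn, and is zero when $e$ is not updated. We always assume that, almost surely,
$$\sum_t\alpha_t(e)=\infty,\qquad \sum_t\alpha_t(e)^2<\infty\qquad\text{for all }e.\tag{1}$$
Step sizes are *regular* if episode $l$ uses a deterministic $\alpha_l\in(0,1]$, where $\alpha_l$ is nonincreasing, $\sum\alpha_l=\infty$ and $\sum\alpha_l^2<\infty$.

For a constant reward $R$, let $T_R$ be the Bellman operator on tables, $Q^R$ its fixed point and $V^R$ the corresponding state values. The operator is a monotone contraction. On tables in $[0,1]$ it is also nondecreasing in $R$.

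## 3 Our Results

### 3.1 Problem Formulation

We ask for which schedules the policy returned by KC is almost surely optimal after all but finitely many episodes. The entries of the table are always well controlled, as the following lemma shows. Its proof is in Appendix A.1.

**Lemma 1 (Envelopes).** *Under any exploration satisfying (1), almost surely*
$$Q^L\le\liminf_tQ_t\le\limsup_tQ_t\le Q^U .$$

The difficulty lies in the order of the entries. An idle action is worse than a productive one by at most $1-\gamma$, while the table may have much more room than that to move.

### 3.2 Permanent Failure

For a nonconstant schedule, let $k$ be the largest index with $R_k\ne R_K$. Its *last step* is $\delta=|R_k-R_K|$ and its *direction* is $\sigma=\operatorname{sign}(R_k-R_K)$.

**Example 1.** Given $\varepsilon\in(0,1)$ and $\sigma=\pm1$, set
$$p=1-\frac\varepsilon2,\quad q=\frac\varepsilon2,\quad f_0=\frac12+\sigma\frac{p-q}{4},\quad \mu_2=\frac q{32},\quad \frac1{\mu_1}=\frac1{\mu_2}+1-2\sigma f_0 .$$
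Let $\kappa,\eta>0$ be small. The MDP starts with a path of $k$ accepting states leading to $o$, and continues as follows. Parentheses give probabilities.

| State | Transitions |
|---|---|
| $o$ | $w_1$ $(0.95)$; each of $x,y_1,y_2,z_1,z_2$ $(0.01)$ |
| $w_1$ | *wait*: $w_1$; *go*: $y_1$ $(\eta)$, $w_2$ $(1-\eta)$ |
| $w_2$ | *wait*: $w_2$; *go*: $y_2$ $(\eta^2)$, $\top$ $(1-\eta^2)$ |
| $x$ | action $1$: $b_1$; action $2$: $b_2$ |
| $d$ | action $1$: $b_0$; action $2$ (only if $\sigma=-1$): $b_3$ |
| $y_0,y_1,y_2,z_1,z_2$ | $b_0$ |
| $b_0$ | $y_0$ $(\frac12)$, $\bot$ $(\frac12)$ |
| $b_1$ | $x$ $(\kappa)$, $d$ $(\frac14)$, $z_1$ $(\mu_1)$, $y_1$ $(\eta)$, $\bot$ $(\frac12)$, otherwise $y_0$ |
| $b_2$ | $z_2$ $(\mu_2)$, $y_2$ $(\eta)$, $\bot$ $(\frac12)$, otherwise $y_0$ |
| $b_3$ | $z_2$ $(\frac12)$, $\bot$ $(\frac12)$ |

The states $\top$ and $\bot$ are absorbing. The accepting states are the initial path, $x$, $d$, the $y_i$, the $z_i$ and $\top$. They carry the label $a$, and the task is $\mathsf{GF}\,a$.

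We use the deterministic automaton that, after its initial state, records whether the last letter contained $a$. Each state other than $\top$ has predecessors of only one label. The product therefore coincides with the MDP, except that $\top$ has two copies.

**Theorem 1 (Permanent failure).** *For every $\varepsilon\in(0,1)$ there are $\kappa$, $\eta$ and $C$ such that the following holds in Example 1, for all $k$ and $\sigma$.*

*(a) The optimal satisfaction probability exceeds $0.9$. For every schedule and every $\gamma$, each policy maximizing the discounted reward in the product with the counter attains it.*

*(b) Take any schedule with $U\le1/2$, index $k$ and direction $\sigma$, such that*
$$\delta\ge C(1-\gamma).$$
*Take any $H\ge k+C$, any initial table and any regular step sizes. Then almost surely, after all but finitely many episodes of KC, every greedy policy satisfies the task with probability zero.*

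*Proof sketch.* The choice at $x$ changes the counter values seen at $z_1$ and $z_2$, in a way that eventually makes the other action look better. Returns to $x$ have a faster effect of the opposite sign, which prevents the learner from settling on a mixture. The action frequencies at $x$ therefore keep changing, and the values of $y_1$ and $y_2$ move in opposite directions.

At $w_i$, the entry for *wait* remembers the highest recent entry for *go*, and forgets it only at a rate of order $1-\gamma$. So *go* is greedy only near a peak. The two peaks never coincide, and reaching $\top$ requires *go* at both states. The full proof is in Appendix A.2. ∎

One MDP with $K+15$ states thus serves for all strictly increasing schedules bounded by $1/2$. The proof never uses $R_0,\dots,R_{k-1}$, so it also covers Shao and Kwiatkowska's schedule $R_n=Un/K$ for $K\ge2$, where $R_0=0$.

Their counterfactual imagining does not help. With this automaton it only adds updates to unreachable entries and to the copies of $\top$, whose values still tend to one.

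Fixed points do not reveal the failure. For any weighting of the counter values, the fixed point has $Q(w_i,\textit{wait})=\gamma V(w_i)<V(w_i)$, so its greedy policy is optimal. Tuning does not remove the failure either, as we prove in Appendix A.3.

**Corollary 1.** *Fix $\varepsilon\in(0,1)$ and a nonconstant shape $r_0,\dots,r_K\in(0,1]$ with maximum $1$. There are an MDP and $H_0$ with the following property. For every $U\in(0,1/2]$, $\gamma\in(0,1)$ and $H\ge H_0$, KC with $R_n=Ur_n$ and regular step sizes almost surely returns a suboptimal policy after all but finitely many episodes.*

### 3.3 Safe Schedules

We return to arbitrary MDPs. Let $N$ be the number of accepting steps of a run, and $M_j$ the number of non-accepting steps before the $j$-th accepting one. Choose $\tau\ge1$ with
$$\mathbb E[N;\,N<\infty]\le\tau,\qquad \mathbb E[M_1;\,N\ge1]\le\tau$$
for all starting states and all deterministic memoryless policies. Such a $\tau$ exists because the MDP is finite.

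**Lemma 2.** *For every $R\in(0,1)$,*
$$\mathrm{val}-\frac{(1-\gamma)\tau}{R}\le V^R\le\mathrm{val}+R\tau .$$
*Moreover,*
$$V^U-V^L\le(U-L)\,\tau\Big(1+\frac{1-\gamma}{L^2}\Big).$$

The first estimate is a version of the faithfulness bounds of Bozkurt et al. and of Shao and Kwiatkowska. Both estimates are proved in Appendix A.4.

Let $\theta$ be the least positive number among $1$, the values $\mathrm{val}(s)$, and the gaps $\mathrm{val}(s)-\mathrm{val}(s,a)$. We call the parameters *faithful* if
$$U(\tau+1)+(1-\gamma)\tau/L\le\theta/2 .$$
This is the usual requirement that $1-\gamma\ll L$ and $U\ll1$.

**Theorem 2 (Safe spread).** *Suppose that the parameters are faithful and*
$$(U-L)\,\tau\Big(1+\frac{1-\gamma}{L^2}\Big)<\frac{\theta}{2}(1-\gamma).$$
*Under any exploration satisfying (1), almost surely every greedy policy is eventually optimal.*

The proof is in Appendix A.5. To compare the two theorems, consider Example 1 with a two-valued schedule, faithful parameters and $1-\gamma\le L^2$. KC is eventually always optimal if
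$$\frac{U-L}{1-\gamma}<\frac{\theta}{4\tau},$$
and eventually always fails if this ratio is at least $C$. The order $1-\gamma$ is therefore sharp.

### 3.4 LTL Learning with Recently Greedy Actions

Large spreads can be kept if the output rule is changed. Run KC unchanged, and divide its steps into phases $m=1,2,\dots$ as follows.

1. Phase $m$ consists of $m$ rounds. A round ends once every pair has received step sizes totalling at least $1$ within it.
2. Let $A_m(s)$ be the set of actions that maximize $Q_t(s,\cdot)$ at some time in phase $m$.
3. At the end of the phase, return the policy $\pi_m$ that chooses uniformly from $A_m(s)$.

This needs one bit and one accumulator per pair, and no tolerance parameter. Every phase ends, by (1).

**Theorem 3 (Optimality guarantee).** *For every schedule with faithful parameters, and under any exploration satisfying (1), almost surely $\pi_m$ is optimal for all sufficiently large $m$.*

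The proof is in Appendix A.5.

## 4 Conclusion

Dropping the counter from the Q table is safe when the rewards vary by much less than $1-\gamma$, and it can be fatal when they vary by much more. As $\gamma\to1$, only constant schedules remain safe in general. The table still contains an optimal policy, but recovering it may require the table's recent history.

The constant $C$ comes from a compactness argument, and our results use diminishing step sizes. We therefore make no claim about the constant-step experiments of Shao and Kwiatkowska. It remains open whether the last step in Theorem 1 can be replaced by the full spread $U-L$.

## References

- V. Borkar. *Stochastic Approximation: A Dynamical Systems Viewpoint.* 2008.
- A. Bozkurt, Y. Wang, M. Zavlanos, M. Pajic. Control synthesis from linear temporal logic specifications using model-free reinforcement learning. ICRA, 2020.
- A. Gopalan, G. Thoppe. Does DQN learn? arXiv:2205.13617, 2022.
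- G. Gordon. Chattering in SARSA(λ). Technical report, 1996.
- E. M. Hahn, M. Perez, S. Schewe, F. Somenzi, A. Trivedi, D. Wojtczak. Omega-regular objectives in model-free reinforcement learning. TACAS, 2019.
- L. Hammond, A. Abate, J. Gutierrez, M. Wooldridge. Multi-agent reinforcement learning with temporal logic specifications. arXiv:2102.00582, 2021.
- A. Kara, S. Yüksel. Q-learning for stochastic control under general information structures and non-Markovian environments. arXiv:2311.00123, 2024.
- S. Majeed, M. Hutter. On Q-learning convergence for non-Markov decision processes. IJCAI, 2018.
- B. Scherrer, B. Lesner. On the use of non-stationary policies for stationary infinite-horizon Markov decision processes. NeurIPS, 2012.
- D. Shao. Learning optimal and sample-efficient decision policies with guarantees. arXiv:2602.17978, 2026.
- D. Shao, M. Kwiatkowska. Sample efficient model-free reinforcement learning from LTL specifications with optimality guarantees. IJCAI, 2023.
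- S. Sickert, J. Esparza, S. Jaax, J. Křetínský. Limit-deterministic Büchi automata for linear temporal logic. CAV, 2016.
- S. Singh, T. Jaakkola, M. Jordan. Learning without state-estimation in partially observable Markovian decision processes. ICML, 1994.
- K. Young, R. Sutton. Understanding the pathologies of approximate policy evaluation when combined with greedification in reinforcement learning. arXiv:2010.15268, 2020.

## A Theoretical Results: Proofs

### A.1 Proof of Lemma 1

Fix a pair $e$. Let $R(j)\in[L,U]$ be the reward level at step $j$, which is known before the successor is drawn. The update target is $(T_{R(j)}Q_j)(e)$ plus a bounded martingale difference $\xi_j$. By (1), $\sum_j\alpha_j(e)\xi_j$ converges almost surely.

For $t_0\le t$, put
$$\rho=\prod_{t_0\le i<t}(1-\alpha_i(e)),\qquad \beta_j=\alpha_j(e)\prod_{j<i<t}(1-\alpha_i(e)).$$
Then $\rho+\sum_{t_0\le j<t}\beta_j=1$, and unrolling the updates gives
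$$\Big|Q_t(e)-\rho\, Q_{t_0}(e)-\sum_{t_0\le j<t}\beta_j(T_{R(j)}Q_j)(e)\Big|\le \mathrm{err}(t_0).\tag{2}$$
Here $\mathrm{err}(t_0)\to0$, uniformly in $t$ and $e$. Indeed, the products in $\beta_j$ are nondecreasing in $j$ and lie in $[0,1]$. Abel summation therefore bounds $\sum\beta_j\xi_j$ by a constant times the largest tail of the convergent series.

Let $t\to\infty$ and then $t_0\to\infty$. The entrywise limits satisfy $\limsup Q_t\le T_U(\limsup Q_t)$ and $\liminf Q_t\ge T_L(\liminf Q_t)$. Iterating the two monotone contractions proves the lemma. ∎

The same proof applies to any set of states closed under transitions, using only the reward levels that occur there.

### A.2 Proof of Theorem 1

Up to a null set, the task holds exactly on the runs that reach $\top$. The optimum is $0.95(1-\eta)(1-\eta^2)$, which exceeds $0.9$ for small $\eta$. Waiting multiplies a positive discounted value by $\gamma$, so every reward-maximizing policy chooses *go* at both $w_i$. This proves (a).

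For (b), the initial path only sets the counter, so we discard it and let $H$ denote the remaining episode length. Write $u=R_k$ and $v=R_K$. The first accepting step after $o$ earns $u$, and we call it *fresh*. All later ones earn $v$, and we call them *spent*. In every episode, each pair is updated with conditional probability bounded below, so regular step sizes satisfy (1).

We will repeatedly use the following consequence of variation of constants.

> **(F)** If $y$ is bounded on $\mathbb R$ and $y'=\omega(t)(w(t)-y)$ almost everywhere, with $\omega$ bounded and bounded away from zero, then $\inf w\le y\le\sup w$.

#### Step 1: Limit paths

Fix all parameters, and let $Q_l$ be the table at the start of episode $l$. Give this episode duration $\alpha_l/100$. Let the *rate* $\lambda_l(e,n)$ be $100$ times the conditional expected number of updates of $e$ with counter $n$ in the episode. First visits to $x$ then have total rate $1$.

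The table moves by at most $H\alpha_l$ within the episode. Hence
$$Q_{l+1}(e)-Q_l(e)=\frac{\alpha_l}{100}\sum_n\lambda_l(e,n)\,(T_{R_n}Q_l-Q_l)(e)+\alpha_l\xi_l(e)+O(\alpha_l^2),$$
with bounded martingale differences $\xi_l$. Almost surely, $\sum_l\alpha_l\xi_l$ converges.

Interpolate the tables, and move the time origin along any sequence of episodes tending to infinity. Along a subsequence, the tables converge locally uniformly by Arzelà–Ascoli, and the rates converge weak-*. The resulting *limit path* is defined on all of $\mathbb R$ and satisfies
$$Q'(e)=\sum_n\lambda(e,n)\,(T_{R_n}Q-Q)(e)\quad\text{almost everywhere}.\tag{3}$$
It obeys the bounds of Lemma 1. In particular, $Q(\bot)=0$ and $Q(\top)=1$.

Let $D=Q(x,1)-Q(x,2)$. *Mode $i$* denotes the rates at $x$ when action $i$ is greedy throughout the episode. Let $F_i(Q)$ be the value of $D'$ given by (3) in mode $i$. A limit path is in mode $1$ where $D>0$, and in mode $2$ where $D<0$. Where $D=0$, the greedy action may change even within an episode. The next step deals with this case.

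#### Step 2: A repelling mode cannot be used at a tie

**Lemma 3.** *Almost surely, every limit path has the following property. Suppose that, throughout a compact interval $I$, we have $F_1(Q)>0$, and a fresh update of some fixed action at $x$ strictly increases $D$. Then the path is in mode $2$ almost everywhere on $I\cap\{D\le0\}$. The same holds with the modes exchanged and $D$ replaced by $-D$.*

*Proof.* There is $c\in(0,1]$ such that all sufficiently late episodes approximating $I$ have two properties:

- With conditional probability at least $c$, we have $D_{l+1}\ge D_l+c\alpha_l$. It suffices to visit $x$ exactly once and take the specified action.
- If $D_l>H\alpha_l$, the episode is in mode $1$, and the conditional mean of $D_{l+1}-D_l$ is at least $c\alpha_l$.

Choose an integer $b$ with $c\exp(bc)\ge2$. Let $\Psi(y)=\exp(by)$ for $y\le H+1$, continued by its tangent line beyond that point. This function is positive, increasing, convex and Lipschitz.

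Put $y=D_l/\alpha_l$. If $y\le H$, the first property gives $\mathbb E_l\Psi(D_{l+1}/\alpha_l)\ge2\Psi(y)$. If $y>H$, the second property and Jensen's inequality give $\mathbb E_l\Psi(D_{l+1}/\alpha_l)\ge\Psi(y+c)$. So $\Phi_l=\alpha_l\Psi(D_l/\alpha_l)$ satisfies, for some $c'>0$,
$$\mathbb E_l\big[\alpha_l\Psi(D_{l+1}/\alpha_l)\big]-\Phi_l\ \ge\ c'\alpha_l\,\mathbf 1\{D_l\ge-H\alpha_l\}.\tag{4}$$

We pass to the limit using three facts.

- The martingale increments associated with (4) are $O(\alpha_l)$. Their sum converges almost surely, simultaneously for all integers $b$.
- Replacing $\alpha_l$ by $\alpha_{l+1}$ costs $O(\alpha_l-\alpha_{l+1})$, because $\Psi(y)-y\Psi'(y)$ is bounded. These costs are summable.
- We have $\Phi_l=\Psi'(H+1)D_l^++O(\alpha_l)$.

Sum (4) over subintervals of $I$. In the limit, $(D^+)'\ge c''\iota$ almost everywhere, where $c''>0$ and $\iota$ is any weak-* limit of the indicators. Since $(D^+)'=0$ almost everywhere on $\{D\le0\}$, we get $\iota=0$ there. Every episode with indicator zero is in mode $2$, which proves the claim. The exchanged statement is symmetric. ∎

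#### Step 3: Rescaling

We will fix $\kappa$ in Step 5, depending only on $\varepsilon$. We claim that (b) holds with $C=\eta^{-4}$ for all sufficiently small $\eta$.

Suppose not. Then, for one $\sigma$, there are $\eta_j\to0$ and parameters satisfying the hypotheses for which, with positive probability, *go* is a maximizer at both $w_i$ after infinitely many episodes. Centring at such episodes gives, for each $j$, a limit path that obeys Lemma 3 and satisfies
$$Q(w_i,\textit{go})\ge Q(w_i,\textit{wait})\quad\text{at time }0,\qquad i=1,2.\tag{5}$$
We suppress $j$ when possible. The time to absorption in $\top$ or $\bot$ has a uniform exponential tail. Hence all rates outside these two states are uniformly bounded, and truncation at $H$ changes them by $o(1)$.

*The states around $x$.* Define $\bar A$, $\bar B$ and $\Delta$ by
$$\bar A=v+(1-v)\bar B,\qquad \bar B=\gamma\bar A/2,\qquad \Delta=(u-v)(1-\bar B).$$
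Then $\Delta$ has sign $\sigma$ and $|\Delta|\ge\delta/2$, so $1-\gamma\le2\eta^4|\Delta|$.

Write each entry at $x,d,y_i,z_i$ as $\bar A+\Delta X$, and each entry at a state $b_i$ as $\bar B+\Delta B$. We call $X$ and $B$ the *scaled* entries. If an accepting pair leads to a scaled entry $B$, its scaled target is
$$1+(1-u)B\ \text{ when fresh},\qquad (1-v)B\ \text{ when spent}.$$
The scaled mean target of $b_i$ is $\gamma$ times the probability-weighted sum of the scaled greedy entries of its accepting successors.

The table $Q^v$ has scaled entries $0$. The table $Q^u$ has scaled entries solving $X=1+(1-u)B$ and $B=\gamma X/2$. By Lemma 1, scaled entries therefore lie in $[0,2]$ at accepting states, and in $[0,1]$ at the $b_i$. The scaled entries of $y_0$, $b_0$ and $(d,1)$ vanish, since only the reward $v$ occurs there and afterwards.

Suppose $\sigma=-1$. The state $z_2$ has fresh rate $1$ and spent rate at most $1$, so its scaled entry is at least $1/2$ by (F). Applying (F) twice more shows that the scaled entry of $(d,2)$ is positive. Since $\Delta<0$, action $1$ is strictly greedy at $d$. Thus a visit to $b_1$ reaches $z_2$ directly through $d$ with probability $\chi=q/8$. For $\sigma=1$, put $\chi=0$. In both cases the scaled greedy entry of $d$ is zero, and
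$$\chi/\mu_2-2=-2\sigma.\tag{6}$$

Let $X_i,B_i,Z_i$ be the scaled entries of $(x,i),b_i,z_i$. Let $n_i$ be the total rate of $(x,i)$, and $m_i$ its spent rate.

*The states $y_i$ and $w_i$, for $i=1,2$.* The state $y_i$ has fresh rate $1+O(\eta)$ and spent rate $\eta(n_i+o(1))$. Write its scaled entry as $1-\eta\zeta_i$. By (F), $\zeta_i$ is uniformly bounded, and
$$\zeta_i'=n_i-\zeta_i+o(1).$$
Put $c_2=1-\eta^2+\eta^2(\bar A+\Delta)$ and $c_1=(1-\eta)c_2+\eta(\bar A+\Delta)$, and define
$$g_i=\frac{Q(w_i,\textit{go})-c_i}{\eta^{i+1}|\Delta|},\qquad h_i=\frac{Q(w_i,\textit{wait})-c_i}{\eta^{i+1}|\Delta|}.$$
Whichever actions are greedy, both *go* rates are $95+o(1)$. For large $j$, the *wait* rates $\omega_i$ lie in $[90q,95/q]$.

In these units, the mean target of $g_2$ is $-\sigma\zeta_2+O(\eta)$, so $g_2$ is uniformly bounded. Next, (F) and $\gamma<1$ give
$$\gamma\inf Q(w_i,\textit{go})\le Q(w_i,\textit{wait})\le\sup Q(w_i,\textit{go}).$$
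Hence $h_2$ is uniformly bounded, and $V(w_2)=c_2+O(\eta^3|\Delta|)$. The mean target of $g_1$ is therefore $-\sigma\zeta_1+O(\eta)$. It follows in the same way that $g_1$ and $h_1$ are uniformly bounded.

*The limit $j\to\infty$.* All rescaled entries are uniformly bounded and uniformly Lipschitz. Pass to a subsequence along which they converge locally uniformly, the rates converge weak-*, and $u,v$ converge in $[0,1/2]$. We keep the same letters for the limits.

Put $J_i=1-(u-v)B_i\in[1/2,3/2]$. Let $X$ be $\max_iX_i$ if $\sigma=1$, and $\min_iX_i$ if $\sigma=-1$. Equation (3) becomes
$$
\begin{aligned}
X_i'&=n_i\big(1+(1-u)B_i-X_i\big)-m_iJ_i,\\
B_1'&=n_1(\kappa X+\mu_1Z_1-B_1),& B_2'&=n_2(\mu_2Z_2-B_2),\\
Z_1'&=1-(1+\mu_1n_1)Z_1,& Z_2'&=1-(1+\mu_2n_2+\chi n_1)Z_2,
\end{aligned}\tag{7}
$$
together with
$$\zeta_i'=n_i-\zeta_i,\qquad g_i'=95(-\sigma\zeta_i-g_i),\qquad h_i'=\omega_i(g_i-h_i)^+.\tag{8}$$
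Spent visits to $x$ are exactly the returns through $b_1$, and each action always has probability at least $q$. Therefore
$$m_1+m_2=\kappa n_1,\qquad(1-\kappa)n_1+n_2=1,\qquad n_i\ge q,\qquad m_i\ge q\kappa n_1.\tag{9}$$

#### Step 4: Simultaneous peaks force constant rates

By (8), (9) and (F), we have $(1-\kappa)\zeta_1+\zeta_2\equiv1$. Applying (F) again gives
$$(1-\kappa)g_1+g_2\equiv-\sigma.\tag{10}$$
Each $h_i$ is bounded and nondecreasing, so $(g_i-h_i)^+$ is integrable on $\mathbb R$. Being Lipschitz, it tends to zero at $-\infty$. Using (5), we obtain
$$\limsup_{t\to-\infty}g_i(t)\le h_i(-\infty)\le h_i(0)\le g_i(0),\qquad i=1,2.$$
By (10), this upper bound for either function gives the matching lower bound for the other. So both $g_i$ converge as $t\to-\infty$.

Shift the time origin towards $-\infty$ and take one more subsequential limit. Equations (7)–(9) persist, and the $g_i$ become constant. By (8), the $\zeta_i$ are then constant, and so are the $n_i$ almost everywhere. By a diagonal argument, this solution is still a limit of rescaled, time-shifted limit paths with $\eta_j\to0$.

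#### Step 5: Constant rates are impossible

In this step, implied constants depend only on $\varepsilon$. Put $f=n_1/(n_1+n_2)$. By (9), we have $n_1=f+O(\kappa)$, $n_2=1-f+O(\kappa)$ and $m_i=O(\kappa)$.

By (7) and (F), the functions $Z_1,Z_2,B_2$ are constant. Moreover, uniformly in time,
$$B_i=B_i^0(f)+O(\kappa),\qquad X_i=1+(1-u)B_i^0(f)+O(\kappa),$$
where
$$\frac1{B_1^0(f)}=\frac1{\mu_1}+f,\qquad \frac1{B_2^0(f)}=\frac1{\mu_2}+1-f+\frac{\chi f}{\mu_2}.$$
By (6) and the choice of $\mu_1$, we have $1/B_2^0-1/B_1^0=2\sigma(f_0-f)$. The limit $\widehat D=\sigma(X_1-X_2)$ of $D/|\Delta|$ therefore satisfies
$$\widehat D(t)=2(1-u)B_1^0B_2^0\,(f_0-f)+O(\kappa)\qquad\text{for all }t.\tag{11}$$
The coefficient of $f_0-f$ is bounded away from zero, and $q<f_0<p$.

If $\widehat D>0$ at some time, mode $1$ holds on an interval, so $f=p$. This contradicts (11) for small $\kappa$. Likewise, $\widehat D<0$ would force $f=q$, which also contradicts (11). Hence
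$$X_1\equiv X_2\equiv X,\qquad f=f_0+O(\kappa),\qquad J_1-J_2=O(\kappa).$$

*The solution of (7) is constant.* Divide the equation for $X_i$ by $J_i$, add the two equations, and use $m_1+m_2=\kappa n_1$. This gives
$$\Big(\frac1{J_1}+\frac1{J_2}\Big)X'=\sum_i\frac{n_i}{J_i}\big(1+(1-u)B_i-X\big)-\kappa n_1 .$$
The equation has the form $X'=\omega(t)(\Gamma(B_1)-X)$, with $\omega\ge q$ and $\Gamma$ of Lipschitz constant $O(1)$. Write $\operatorname{osc}$ for supremum minus infimum. By (F),
$$\operatorname{osc}X\le O(1)\operatorname{osc}B_1\le O(\kappa)\operatorname{osc}X.$$
For small $\kappa$, both $X$ and $B_1$ are therefore constant. By (7), so are the $m_i$.

*One mode repels.* Put $Y_i=m_i/n_i$, so that $0<Y_i=O(\kappa)$. By (7), a fresh update changes $X_i$ by $J_iY_i$ per unit step size, and a spent update changes it by $J_i(Y_i-1)$. In particular, fresh updates of the two actions move $\widehat D$ in opposite directions.

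Consider a mode that plays action $1$ with probability $\pi\in\{p,q\}$. In this mode, a fraction $\kappa\pi$ of the visits to $x$ are spent. The drift of $\widehat D$ per visit is thus
$$G(\pi)=\sigma\big[\pi J_1(Y_1-\kappa\pi)-(1-\pi)J_2(Y_2-\kappa\pi)\big].$$
Using $p+q=1$, and then $m_1+m_2=\kappa n_1$, we find
$$
\begin{aligned}
G(p)-G(q)&=\sigma J_1(p-q)(Y_1+Y_2-\kappa)+O(\kappa^2)\\
&=J_1(p-q)\,m_2\,\frac{\sigma(n_1-n_2)}{n_1n_2}+O(\kappa^2).
\end{aligned}
$$
Here $m_2\ge q^2\kappa$ and $\sigma(n_1-n_2)=(p-q)/2+O(\kappa)$. So $G(p)>G(q)$ for small $\kappa$, and this is the last requirement on $\kappa$. Consequently, $G(p)>0$ or $G(q)<0$.

*The contradiction.* Suppose that $G(p)>0$. For large $j$, the approximating limit paths satisfy the hypotheses of Lemma 3 on $[0,1]$. They also satisfy $F_1\ge c|\Delta|$ there, for some $c>0$ independent of $j$.

These paths are in mode $2$ almost everywhere on $\{D\le0\}$. On $\{D>0\}$ they satisfy $D'\ge c|\Delta|$, so this set has measure at most $D^+(1)/(c|\Delta|)$, which tends to zero. The limiting rates are therefore those of mode $2$, and $f=q$.

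Symmetrically, $G(q)<0$ gives $f=p$. Both conclusions contradict $f=f_0+O(\kappa)$. This proves the claim of Step 3.

Thus, almost surely, after every sufficiently late episode *wait* is the unique greedy action at $w_1$ or at $w_2$. No greedy policy then reaches $\top$. ∎

### A.3 Proof of Corollary 1

In Example 1, divert probability $0.01$ from the transition $o\to w_1$ to a new state $s$. From $s$, only new states, $\top$ and $\bot$ will be reachable. The proof of Theorem 1(b) holds with $94$ in place of $95$, and its constant $C$ does not depend on the new states.

The last step of the schedule is proportional to $U$. Hence there is $c>0$ such that, whenever $1-\gamma\le cU$, every greedy policy eventually waits at one of the $w_i$ and is suboptimal.

Give $s$ two actions. The first enters the accepting state of a cycle with one accepting state and $M=\lceil2/c\rceil$ non-accepting states. The second leads to $\top$ with probability $3/4$, and otherwise to $\bot$. Only the first is optimal for the task. Take $H_0\ge k+C$ large enough for every pair to be visited.

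If $1-\gamma>cU$, then $\gamma^M\le\exp(-2U)\le1-U$. Therefore
$$Q^U(s,1)=\frac{\gamma U}{1-(1-U)\gamma^M}\le\frac\gamma{2-U}<\frac{3\gamma}4=Q^L(s,2).$$
By Lemma 1, the second action is eventually the unique greedy one. ∎

### A.4 Proof of Lemma 2

Fix a starting state and a deterministic memoryless policy. Let $P_\infty=\Pr(N=\infty)$ and $G_j=\mathbb E[\gamma^{M_j};\,N\ge j]$. The discounted value of the policy is
$$W(R)=\sum_{j\ge1}R(1-R)^{j-1}G_j=G_1-\sum_{j\ge1}(1-R)^j(G_j-G_{j+1}).$$
First,
$$W(R)\le\mathbb E[1-(1-R)^N]\le P_\infty+R\tau.$$
Next, the strong Markov property gives $\mathbb E[M_{j+1}-M_j;\,N\ge j+1]\le\tau$. Hence
$$G_j\ge P_\infty-(1-\gamma)j\tau,\qquad 0\le G_j-G_{j+1}\le\Pr(N=j)+(1-\gamma)\tau .$$
The first inequality yields $W(R)\ge P_\infty-(1-\gamma)\tau/R$. The second yields
$$0\le W'(R)=\sum_{j\ge1}j(1-R)^{j-1}(G_j-G_{j+1})\le\tau+\frac{(1-\gamma)\tau}{R^2}.$$
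Integrate this over $[L,U]$, and maximize each of the estimates over policies. ∎

### A.5 Proofs of Theorems 2 and 3

Assume that the parameters are faithful. We begin with three observations.

First, suppose that $a$ maximizes $Q_t(s,\cdot)$ infinitely often. By Lemma 1,
$$Q^U(s,a)\ge V^L(s).\tag{12}$$
Lemma 2 gives $Q^U(s,a)\le\mathrm{val}(s,a)+U(\tau+1)$ and $V^L(s)\ge\mathrm{val}(s)-(1-\gamma)\tau/L$. So $\mathrm{val}(s)-\mathrm{val}(s,a)\le\theta/2$, and this gap must be zero. After a finite time, every maximizing action therefore preserves $\mathrm{val}$.

Second, Lemma 2 gives $V^L(s)\ge\theta/2$ whenever $\mathrm{val}(s)>0$.

Third, let a memoryless policy, possibly randomized, use only actions that preserve $\mathrm{val}$. Then $\mathrm{val}$ is harmonic for the induced chain, and hence constant on each BSCC. If it vanishes on every rejecting BSCC, then $\mathrm{val}(s)=\lim_t\mathbb E_s[\mathrm{val}(s_t)]$ is at most the probability of reaching an accepting BSCC. The policy is then optimal.

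For both theorems, it thus remains to exclude a rejecting BSCC $B$ on which $\mathrm{val}>0$.

*Proof of Theorem 2.* There are finitely many deterministic memoryless policies, so it suffices to consider a policy $\pi$ that is greedy infinitely often. On such a component $B$, inequality (12) gives
$$V^L\le\gamma P_\pi V^U\le\gamma P_\pi V^L+\|V^U-V^L\|_\infty .$$
Averaging against the stationary distribution of $B$ yields
$$(1-\gamma)\theta/2\le\|V^U-V^L\|_\infty .$$
By Lemma 2, this contradicts the hypothesis of the theorem. ∎

*Proof of Theorem 3.* Let $B$ be a rejecting BSCC of $\pi_m$. Let $W_i$ be the maximum of $V_t(s)$ over $s\in B$ and over all times from the end of round $i$ to the end of phase $m$. For $i=0$, use the whole phase.

During the phase, $V_t(s)$ is attained at an action of $A_m(s)$. For $s\in B$, every such action is non-accepting and stays in $B$. Apply (2) to these pairs, starting from the beginning of round $i$. After the full round we have $\rho\le\exp(-1)<1/2$, so
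$$W_i\le\frac{1+\gamma}2\,W_{i-1}+\mathrm{err}_m,$$
where $\mathrm{err}_m\to0$ bounds the error in (2) during phase $m$. Hence, uniformly in $B$,
$$W_m\le\Big(\frac{1+\gamma}2\Big)^m+\frac{2\,\mathrm{err}_m}{1-\gamma}\longrightarrow0 .$$
By Lemma 1 and the second observation, $\liminf_tV_t(s)\ge\theta/2$ wherever $\mathrm{val}(s)>0$. For large $m$, the function $\mathrm{val}$ therefore vanishes on every rejecting BSCC of $\pi_m$, and $\pi_m$ is optimal. ∎
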